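# Far-sighted marketing resource allocation over social networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study firms that advertise in $K$ successive campaigns to $N$ agents. Between campaigns, the agents average their opinions over a directed network that may change at random. Spending on a single agent is not capped. For one campaign, the equilibrium is known to be governed by the agent influence power (AIP). We determine what replaces the AIP when opinions carry over.

Suppose that spending is limited either by budgets alone, or by prices alone that drive no firm out. If the initial opinions equal certain reference shares, the unique open-loop equilibrium is given by an explicit backward recursion. From any other initial opinions, it converges to this solution exponentially fast, in mean over the agents and the randomness. The constants depend only on the per-capita budgets or on the prices, and no connectivity is assumed. With budgets alone, this is the only closed-loop equilibrium outcome if there are two firms or if opinions start at the reference shares.

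On a fixed network, the long-run allocation solves a clearing equation of Eisenberg–Noe type. For finite budgets and arbitrary prices, this yields all equilibrium utilities under the long-run average criterion. Finally, we exhibit networks with small per-capita budgets on which targeting by AIP obtains an arbitrarily small market share, while the clearing allocation secures one half.

## I. INTRODUCTION

Advertising is rarely a one-off decision. Firms return to the same consumers, and what one campaign achieves is passed on by word of mouth until a later campaign overwrites it. A marketer must therefore decide whom to target in the knowledge that its rivals will keep advertising too.

For a single campaign, Varma, Morărescu, Lasaulce and Martin [1] proved that a duopoly has a unique Nash equilibrium (NE). Spending at this NE follows the agent influence power (AIP), which is a column sum of the matrix that propagates opinions. Other models lead to other centrality measures [2], [3]. A basic idea in such contests is Friedman's observation [4] that rivals split their budgets in the same proportions. It extends to sequences of unrelated contests [5], and we use it as well.

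Much less is known when opinions persist. In [6], the firms repeat the one-campaign NE, and the design of equilibrium and Pareto-optimal strategies for the dynamic game is posed as an open problem. Etesami [7] proves that open-loop equilibria exist when each firm has a budget for the whole horizon. He approximates them by no-regret learning and leaves feedback equilibria open. Closed-loop strategies are treated in [8], but opinions are there redrawn independently at every campaign. For the steady state of the related voter model, equilibria have been found on stars [9] and on undirected graphs [10].

To our knowledge, the equilibrium of the repeated game has not been described on a general directed network. The difficulty is that the value of an agent is not a property of the graph alone. Influence that passes through a heavily advertised agent is erased. The value of an agent thus depends on future spending, which in turn depends on future opinions.

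We use the model of [1] without its cap on the spending per agent, as in [6], and we allow any number of firms and random networks. Our first three contributions concern two regimes: budgets without prices, and prices without budgets in which no firm is driven out.

- We give an **explicit equilibrium** when opinions start at the reference shares (Theorem 1). In the budget regime, we prove that the **closed-loop equilibrium outcome is unique** for such a start, and for every start in a duopoly (Theorem 2).
- We prove that, from every start, the open-loop NE **converges exponentially to the explicit solution at a rate independent of the network** and of its size, for given per-capita budgets or prices (Theorem 3). This is a turnpike property in the sense of [11]. Its proof rests on a relative entropy that decreases along equilibrium play.
- On a fixed network, we show that **long-run targeting solves a clearing equation** (Theorem 4). The same equation was introduced for interbank payments by Eisenberg and Noe [12].
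- On a fixed network with finite budgets and arbitrary prices, we determine **all equilibrium utilities** for the long-run average criterion, including the Pareto-optimal ones (Theorem 5). This answers the question of [6] for that criterion.

Section IV shows that looking ahead can make the difference between half of the market and almost none of it when per-capita budgets are small.

**Notation.** The vector of ones is $\mathbf 1$, and $t^+=\max\{t,0\}$. Inequalities, minima, quotients and logarithms of vectors are taken componentwise, and a scalar stands for the corresponding constant vector. For probability vectors, $\mathrm{KL}(u\|v)=\sum_iu_i\log(u_i/v_i)$. We use Pinsker's inequality $\|u-v\|_1^2\le2\,\mathrm{KL}(u\|v)$.

## II. PROBLEM STATEMENT

There are $M\ge2$ firms, $N$ agents and $K$ campaigns. Just before campaign $k$, Agent $n$ has opinion $x_{i,n}(k)>0$ of Firm $i$, with $\sum_ix_{i,n}(k)=1$. We write $x_i\in\mathbb R^N$ for the opinions about Firm $i$ and $x_{\cdot n}\in\mathbb R^M$ for the opinions of Agent $n$. The initial opinions are given.

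### A. External influence model

At campaign $k$, the firms simultaneously choose vectors $a_i(k)\ge0$ with $\mathbf 1^\top a_i(k)\le B_i$, where $B_i\in(0,\infty]$. Let $B=\sum_iB_i$, and let $s(k)=\sum_ia_i(k)$ be the total spending. Following [1], [7], the opinions jump to

$$y_{i,n}(k)=\frac{x_{i,n}(k)+a_{i,n}(k)}{1+s_n(k)}.\tag{1}$$

### B. Internal influence model

Between campaigns the agents average their opinions:

$$x_i(k+1)=P_k\,y_i(k).\tag{2}$$

Each $P_k$ is row-stochastic with positive diagonal. The model of [1] is the *fixed network* $P_k=P=\exp(-\mathbf LT)$, where $\mathbf L$ is a graph Laplacian. Its AIP vector is $\rho=P^\top\mathbf 1$.

In general, the $P_k$ are random matrices on a finite probability space, unaffected by the firms. A filtration $(\mathcal F_k)$ describes what is publicly known about them at campaign $k$, and $P_k$ is $\mathcal F_{k+1}$-measurable. We write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. No independence, stationarity or connectivity is assumed.

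### C. Revenue model

The revenue per consumer is normalized to one. Firm $i$ pays a price $\lambda_i\ge0$ per unit of advertising, with $\lambda_i>0$ if $B_i=\infty$. Its utility is

$$U_i=\mathbb E\sum_{k=1}^K\big[\mathbf 1^\top x_i(k+1)-\lambda_i\mathbf 1^\top a_i(k)\big].\tag{3}$$

We single out two regimes, each with a probability vector $\eta$ of *reference shares*.

- **Budget regime.** All $\lambda_i=0$, and $\eta_i=B_i/B$.
- **Price regime.** All $B_i=\infty$, and $\eta_i=1-\lambda_i/\theta_0$ with $\theta_0=\sum_j\lambda_j/(M-1)$. We require all $\eta_i>0$. This is automatic for two firms, where $\eta$ is the share vector found in [6].

The start is *balanced* if $x_i(1)=\eta_i\mathbf 1$ for all $i$.

### D. Game-theoretic formulation

A *closed-loop strategy* chooses $a_i(k)$ as a measurable function of the information $\mathcal F_k$, all past actions and opinions, and a private random seed. A *plan* is a sequence of actions in which $a_i(k)$ depends on $\mathcal F_k$ only.

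**Definition 1.** An *open-loop NE* is a profile of plans from which no firm gains by changing its plan. A *closed-loop NE* is a profile of closed-loop strategies from which no firm gains by changing its strategy. It is *subgame perfect* if this holds after every history.

Once the seeds are fixed, any strategy profile generates a profile of plans. In particular, every open-loop NE is a closed-loop NE.

## III. GAME-THEORETIC ANALYSIS

### A. Nash equilibrium analysis

This subsection adapts known arguments. Lemma 1 is a strict form of [7, Lemma 3], and the uniqueness proof uses Goodman's condition [13].

**Lemma 1.** For a fixed plan $a_i$, the utility $U_i$ is a strictly convex function of $\sum_{j\ne i}a_j$. For fixed rival plans, it is strictly concave in $a_i$.

*Proof.* Let $D_l$ be the diagonal matrix with entries $1/(1+s_n(l))$. By (1) and (2),

$$x_i(k+1)=P_kD_k\cdots P_1D_1x_i(1)+\sum_{l=1}^kP_kD_k\cdots P_lD_l\,a_i(l).$$

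For fixed $a_i$, the revenue is thus a nonnegative combination of products of factors $1/(1+s_n(l))$. Each product is log-convex, hence convex. For each agent $n$ and each outcome, the product $\prod_{l=1}^K(1+s_n(l))^{-1}$ is strictly convex in its $K$ variables. Its coefficient is positive, because the diagonals and the initial opinions are. This proves the first claim. The second follows because $\sum_jU_j$ equals $KN$ minus the costs, which is affine in the profile. ∎

**Proposition 1.** For all budgets and prices, there is exactly one open-loop NE.

*Proof.* With finite budgets, the sets of plans are compact and convex, and each utility is continuous and concave in the firm's own plan. An NE then exists by [14, Th. 1]. An infinite budget can be replaced by a finite one larger than $KN/\lambda_i$. A best reply never exhausts that budget, so by concavity the constraint can be removed again.

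Let $a\ne a'$ be two equilibria. Strict concavity gives $\sum_iU_i(a'_i,a_{-i})<\sum_iU_i(a)$. On the other hand, convexity in the rivals' plans and the affinity of $\sum_iU_i$ give

$$\begin{aligned}\sum_iU_i(a'_i,a_{-i})&\ge\sum_iU_i(a')+\sum_i\sum_{j\ne i}\nabla_jU_i(a')^\top(a_j-a'_j)\\&=\sum_iU_i(a)-\sum_j\nabla_jU_j(a')^\top(a_j-a'_j).\end{aligned}$$

The last sum is nonpositive because $a'$ is an NE. This is a contradiction. ∎

To a profile of plans we associate positive vectors $p(k)$ and $q(k)$, defined by $q(K+1)=0$ and

$$p(k)=\mathbb E_k\big[P_k^\top(\mathbf 1+q(k+1))\big],\qquad q(k)=\frac{p(k)}{1+s(k)}.\tag{4}$$

**Lemma 2.** In either regime, a profile of plans is the open-loop NE if and only if there are $\mathcal F_k$-measurable $\mu_i(k)>0$ such that

$$q_n(k)\big(1-y_{i,n}(k)\big)\le\mu_i(k),\quad\text{with equality if }a_{i,n}(k)>0,\tag{5}$$

and, in addition, every budget is spent in full (budget regime) or $\mu_i(k)=\lambda_i$ (price regime).

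*Proof.* With the later actions fixed, the conditional expected revenue of Firm $i$ from campaign $k$ on is affine in $y_i(k)$. By backward induction, its gradient is $p(k)$. Since $\partial y_{i,n}/\partial a_{i,n}=(1-y_{i,n})/(1+s_n)$, the conditional marginal revenue of $a_{i,n}(k)$ is the left side of (5), which is positive. The stated conditions are therefore the Karush–Kuhn–Tucker conditions. They are necessary because the constraints are linear, and sufficient by Lemma 1. ∎

### B. Expressing the NE

For a positive vector $p$, define a water level $\theta(p)$ as follows. In the price regime, $\theta(p)=\theta_0$. In the budget regime, $\theta(p)$ is the unique solution of $\sum_n(p_n/\theta-1)^+=B$. Put

$$W(p)=\min\{p,\theta(p)\},\qquad S(p)=\Big(\frac p{\theta(p)}-1\Big)^+,$$

so that $W(p)=p/(1+S(p))$.

**Definition 2.** The *dynamic influence power* $p^\star(k)$ and the allocation $s^\star(k)$ are defined by $q^\star(K+1)=0$ and

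$$p^\star(k)=\mathbb E_k\big[P_k^\top(\mathbf 1+q^\star(k+1))\big],\qquad q^\star(k)=W(p^\star(k)),\qquad s^\star(k)=S(p^\star(k)).\tag{6}$$

At the last campaign, $p^\star$ is the expected AIP. At earlier ones, an agent is also credited with the future influence of its listeners, but only up to the water level. Unlike (4)–(5), the recursion (6) does not involve opinions. For deterministic networks, each step takes one matrix–vector product and one sort.

**Theorem 1.** In either regime, if the start is balanced, the open-loop NE is $a_i(k)=\eta_is^\star(k)$.

*Proof.* Under this profile, (1) and (2) keep all opinions about Firm $i$ equal to $\eta_i$. The vectors in (4) are $p^\star$ and $q^\star$. We have $q_n^\star\le\theta(p^\star)$, with equality wherever $s_n^\star>0$. Hence (5) holds with $\mu_i=(1-\eta_i)\theta(p^\star)$. In the price regime this equals $\lambda_i$. In the budget regime, Firm $i$ spends $\eta_iB=B_i$. ∎

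In the following cases, feedback, threats and randomization create no further equilibrium outcome.

**Theorem 2.** In the budget regime, suppose that $M=2$ or that the start is balanced. Then in every closed-loop NE, the actions are almost surely those of the open-loop NE.

*Proof.* Let $\hat a$ be the open-loop NE. We claim that $\hat a_i$ earns strictly more than $U_i(\hat a)$ against any rival plans whose sum differs from $\sum_{j\ne i}\hat a_j$.

For $M=2$, this holds because the game is constant-sum and the rival's best reply is unique. For a balanced start, merge the rivals of $i$ into one firm with budget $B-B_i$. The recursion (6) is unchanged. By Theorem 1, $(\eta_is^\star,(1-\eta_i)s^\star)$ is the open-loop NE of this duopoly, and the claim follows from the case $M=2$.

Fix a closed-loop NE. Firm $i$ can secure $U_i(\hat a)$, and these numbers add up to $KN$. So it earns exactly $U_i(\hat a)$. A unilateral switch to $\hat a_i$ is not profitable. By the claim, after this switch the rivals' total spending is almost surely $\sum_{j\ne i}\hat a_j(k)$ at every campaign.

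Suppose that equilibrium play coincides almost surely with $\hat a$ before campaign $k$. With the same seeds, the history at campaign $k$ is then the same with or without the switch. Hence, in equilibrium, $\sum_{j\ne i}a_j(k)=\sum_{j\ne i}\hat a_j(k)$ for every $i$. These $M$ equations force $a(k)=\hat a(k)$, and we conclude by induction. ∎

Proposition 5 below shows that the hypothesis cannot simply be dropped.

### C. Dynamic characterization of the NE

We now consider the open-loop NE from an arbitrary start, in either regime. The firms may then target different agents, and the forward equations (1)–(2) are coupled to the backward equations (4). In this subsection, a *constant* depends only on $(B_i/N)_i$ in the budget regime, and only on $(\lambda_i)_i$ in the price regime.

The first lemma uses the link between order preservation and $\ell_1$-nonexpansiveness due to Crandall and Tartar [15].

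**Lemma 3.** For positive vectors $p$ and $p'$,

$$\|W(p)-W(p')\|_1\le\|p-p'\|_1,\qquad\theta(p)\,\|S(p)-S(p')\|_1\le2\|p-p'\|_1.$$

*Proof.* This is clear in the price regime. In the budget regime, $\theta$ and $W$ are nondecreasing. Also $p-W(p)=\theta(p)S(p)$, and the entries of this vector add up to $B\theta(p)$. For $p\le p'$, it follows that

$$\|W(p)-W(p')\|_1+B|\theta(p)-\theta(p')|\le\|p-p'\|_1,$$

with equality. For general $p,p'$, the inequality follows by comparing both vectors with $\max\{p,p'\}$. Both claims result, the second through the identity

$$\theta(p)\big(S(p)-S(p')\big)=(p-p')-\big(W(p)-W(p')\big)+\big(\theta(p')-\theta(p)\big)S(p').\qquad∎$$

From the multipliers in (5), define at each campaign

$$\nu=\frac{\sum_i\mu_i}{M-1},\qquad z_i=1-\frac{\mu_i}\nu.$$

Then $\sum_iz_i=1$. In the price regime, $\nu=\theta_0$ and $z=\eta$.

**Lemma 4.** There are constants $\Theta,\zeta>0$ such that, at every campaign,

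$$q_n\le\nu,\qquad\zeta\le\theta(p)\le\nu\le\Theta,\qquad z_i\ge\zeta,$$

and $y_{i,n}\le z_i$ whenever $a_{i,n}>0$.

*Proof.* Summing (5) over $i$ gives $q_n\le\nu$. If $a_{i,n}>0$, then $1-y_{i,n}=\mu_i/q_n\ge1-z_i$. This settles the price regime.

In the budget regime, each firm spends somewhere, so $z_i>0$. Thus $a_{i,n}\le(1+s_n)z_i$ for all $n$, and summing gives $z_i\ge B_i/(N+B)$.

Next, $q\le\nu$ implies $s\ge(p/\nu-1)^+$. Since $\mathbf 1^\top s=B$, we get $\theta(p)\le\nu$. Moreover, $N\le\mathbf 1^\top p\le\theta(p)(N+B)$, which bounds $\theta(p)$ from below.

Finally, let $b=\min_iB_i/N$. Since $q_n\ge\mu_i$ wherever $a_{i,n}>0$,

$$\mathbf 1^\top(p-q)=\sum_{i,n}q_na_{i,n}\ge\sum_i\mu_iB_i\ge bN\nu\ge b\,\mathbf 1^\top q.$$

As $\mathbf 1^\top p(k)=N+\mathbb E_k\mathbf 1^\top q(k+1)$, backward induction gives $\mathbf 1^\top q(k)\le N/b$. Hence $bN\nu\le\mathbf 1^\top p\le N+N/b$, and $\Theta=(1+b)/b^2$ is suitable. ∎

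The next inequality is the key step. Let $h(u)=\mathrm{KL}(u\|\eta)$. This function is convex, and $0\le h\le\log(1/\min_i\eta_i)$.

**Lemma 5.** At every campaign,

$$\sum_np_nh(y_{\cdot n})\le\sum_nq_nh(x_{\cdot n})-G,$$

where $G=\nu B\,\mathrm{KL}(\eta\|z)$ in the budget regime and $G=0$ in the price regime.

*Proof.* By (1),

$$(1+s_n)h(y_{\cdot n})=h(x_{\cdot n})-\mathrm{KL}(x_{\cdot n}\|y_{\cdot n})+\sum_ia_{i,n}\log\frac{y_{i,n}}{\eta_i}.\tag{7}$$

The function $g_i(t)=\log(t/\eta_i)/(1-t)$ is increasing on $(0,1)$, because

$$(1-t)^2g_i'(t)=\Big(\frac1t-1+\log t\Big)-\log\eta_i>0.$$

If $a_{i,n}>0$, then (5) and Lemma 4 give

$$q_n\log\frac{y_{i,n}}{\eta_i}=\mu_ig_i(y_{i,n})\le\mu_ig_i(z_i)=\nu\log\frac{z_i}{\eta_i}.$$

Multiply (7) by $q_n$, drop the divergence term and sum over $n$. The terms containing $a_{i,n}$ contribute at most $\nu\sum_i(\mathbf 1^\top a_i)\log(z_i/\eta_i)$. This equals $-G$ in both regimes. ∎

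**Theorem 3.** In either regime, there are $C>0$ and $\alpha\in(0,1)$, depending only on $(B_i/N)_i$ or on $(\lambda_i)_i$ respectively, with the following property. For every $N$ and $K$, every network process and all initial opinions, the open-loop NE satisfies

$$\frac1N\,\mathbb E\|x_i(k)-\eta_i\mathbf 1\|_1+\frac1N\,\mathbb E\|a_i(k)-\eta_is^\star(k)\|_1\le C\alpha^k$$

for all $i$ and all $k\le K$.

*Proof.* The constant $C$ may change from line to line.

*Step 1: opinions.* Let $H_k=\mathbb E\sum_nh(x_{\cdot n}(k))$ and $\Phi_k=\mathbb E\sum_nq_n(k)h(x_{\cdot n}(k))$. By convexity of $h$, followed by (4) and Lemma 5,

$$H_{k+1}+\Phi_{k+1}\le\mathbb E\sum_np_n(k)h(y_{\cdot n}(k))\le\Phi_k-\mathbb E\,G(k).\tag{8}$$

Since $\Phi_{k+1}\le\Theta H_{k+1}$, we obtain $\Phi_{k+1}\le\alpha^2\Phi_k$ with $\alpha^2=\Theta/(1+\Theta)$. Also $H_1,\Phi_1\le CN$. By (8), both $H_k$ and $\mathbb E\,G(k)$ are at most $CN\alpha^{2k}$. The Pinsker and Cauchy–Schwarz inequalities, together with $\nu\ge\zeta$, give

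$$\mathbb E\sum_n\|x_{\cdot n}(k)-\eta\|_1\le CN\alpha^k,\qquad\mathbb E\|z(k)-\eta\|_1\le C\alpha^k.\tag{9}$$

This proves the claim on opinions. Put $d_n=\sum_j(x_{j,n}-z_j)^+$ and $d(k)=\sum_nd_n(k)$. By (9), $\mathbb E\,d(k)\le CN\alpha^k$.

*Step 2: each campaign is close to water-filling.* If $y_{j,n}>z_j$, then $a_{j,n}=0$, so $(1+s_n)(y_{j,n}-z_j)\le x_{j,n}-z_j$. Sum over all such $j$. Since $y_{\cdot n}$ and $z$ are probability vectors, we get

$$(1+s_n)|y_{i,n}-z_i|\le d_n\quad\text{for all }i.\tag{10}$$

By (1), $a_{i,n}-z_is_n=(1+s_n)(y_{i,n}-z_i)-(x_{i,n}-z_i)$. Therefore

$$\|a_i-z_is\|_1\le2d(k).\tag{11}$$

Let $s'=(p/\nu-1)^+$, so that $s'\le s$. If $s_n>0$, choose $i$ with $a_{i,n}>0$. Then $q_n/\nu=(1-z_i)/(1-y_{i,n})$ and $1-y_{i,n}\ge1-z_i\ge\zeta$. By (10),

$$s_n-s_n'\le(1+s_n)\Big(1-\frac{q_n}\nu\Big)=(1+s_n)\frac{z_i-y_{i,n}}{1-y_{i,n}}\le\frac{d_n}\zeta.$$

In the price regime, $s'=S(p)$. In the budget regime, $s$ and $S(p)$ both dominate $s'$ and both have sum $B$. In either case,

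$$\|s-S(p)\|_1\le2d(k)/\zeta.\tag{12}$$

Since $q=p/(1+s)$ and $W(p)=p/(1+S(p))$, we have $|q_n-W_n(p)|\le q_n|s_n-S_n(p)|$. Hence

$$\|q-W(p)\|_1\le2\Theta\,d(k)/\zeta.\tag{13}$$

*Step 3: propagation of the errors.* Let $\varepsilon_k=\mathbb E\|p(k)-p^\star(k)\|_1$, so that $\varepsilon_K=0$. Neither $P_k^\top$ nor conditional expectation increases the expected $\ell_1$ norm. By (13) and Lemma 3, for $k<K$,

$$\varepsilon_k\le\mathbb E\|q(k+1)-q^\star(k+1)\|_1\le\varepsilon_{k+1}+C\,\mathbb E\,d(k+1).$$

Summing a geometric series gives $\varepsilon_k\le CN\alpha^k$. By (12) and Lemmas 3 and 4, $\mathbb E\|s(k)-s^\star(k)\|_1\le CN\alpha^k$.

To finish, write

$$a_i-\eta_is^\star=(a_i-z_is)+(z_i-\eta_i)s+\eta_i(s-s^\star).$$

The first term is controlled by (11), and the third has just been bounded. The second vanishes in the price regime. In the budget regime its norm is $B|z_i-\eta_i|$, which is controlled by (9). ∎

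By Theorem 2, in a duopoly in the budget regime this estimate holds for every closed-loop NE.

### D. Long-run allocation on a fixed network

Fix a network $P$ and a total amount $R>0$ per campaign, and put $\bar\theta=N/R$. Consider the equation

$$\bar q=\min\{\bar\theta,\ \rho+P^\top\bar q\},\qquad\bar q\ge0.\tag{14}$$

This is the clearing equation of [12], with obligations $\bar\theta$, outside assets $\rho$ and relative liabilities $P$. Given a solution, let $\bar p=\rho+P^\top\bar q$, and define the *clearing allocation*

$$\bar s=\bar s(R)=(\bar p/\bar\theta-1)^+.$$

**Theorem 4.** Equation (14) has a unique solution, and $\mathbf 1^\top\bar s(R)=R$. Suppose that $\mathbb E_kP_k=P$ for all $k$. Let $R=B$ in the budget regime and $R=N/\theta_0$ in the price regime, and put $\kappa=N/(N+R)$. Then

$$\|s^\star(k)-\bar s(R)\|_1\le2N\kappa^{K-k}.$$

Consequently, from any start, the open-loop NE satisfies

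$$\frac1N\,\mathbb E\|a_i(k)-\eta_i\bar s(R)\|_1\le C\alpha^k+2\kappa^{K-k}.$$

*Proof.* Iterating (14) from zero gives an increasing bounded sequence, whose limit is a solution. For any solution, $\bar\theta\bar s=\bar p-\bar q$ has sum $N$. Hence $\mathbf 1^\top\bar s=R$, and $W(\bar p)=\bar q$ in both regimes.

The recursion (6) is now deterministic. We claim that

$$(1-\kappa^{K+1-k})\,\bar p\le p^\star(k)\le\bar p.\tag{15}$$

The map $W$ is nondecreasing, and $W(cp)\ge cW(p)$ for $0<c\le1$. The upper bound in (15) follows from monotonicity. For the lower bound, note that $\bar q\le\bar\theta$ gives $\bar q\le\kappa(\mathbf 1+\bar q)$.

Suppose that $q^\star(k+1)\ge(1-\epsilon)\bar q$, which is true with $\epsilon=1$ for $k=K$. Then $\mathbf 1+q^\star(k+1)\ge(1-\kappa\epsilon)(\mathbf 1+\bar q)$. Hence $p^\star(k)\ge(1-\kappa\epsilon)\bar p$ and $q^\star(k)\ge(1-\kappa\epsilon)\bar q$. This proves (15).

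The same argument applies with $W$ replaced by $\min\{\cdot,\bar\theta\}$. It shows that every solution of (14) is the limit of the iteration from zero, which gives uniqueness.

Finally, $\|\bar p\|_1\le N(1+\bar\theta)=N\bar\theta/\kappa$. Lemma 3 and (15) give the first estimate, and Theorem 3 gives the second. ∎

With $\beta=R/N$ and $w=\bar q/\bar\theta$, the solution reads

$$w=\min\{1,\ \beta\rho+P^\top w\},\qquad\bar s=(\beta\rho+P^\top w-1)^+=\beta\rho+P^\top w-w.\tag{16}$$

In words, the budget is poured onto the agents in proportion to their AIP. Each agent forwards what it receives, up to one unit, to those it listens to. The overflow is what is spent on it.

**Proposition 2.**

1. Each $\bar s_n(R)$ is nondecreasing in $R$.
2. We have $\|\bar s/R-\rho/N\|_1\le2/\beta$. If $(1+\beta)\rho\ge1$, then $\bar s=(1+\beta)\rho-1$.
3. If $P$ is irreducible with stationary distribution $\pi$, then for all small enough $R$ only the agents that maximize $\pi_n$ are targeted.

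*Proof.* The iterates of (16) from zero increase with $\beta$. Hence so do $w$ and $\bar s$. The second item follows from $0\le w\le1$, and from the fact that $w=\mathbf 1$ solves (16) under the stated condition.

As $\beta\downarrow0$, the vector $w$ decreases to some $w^0$ and $\bar s\to0$, so $w^0=P^\top w^0$. Since $\bar s\ne0$, we always have $\max_nw_n=1$. Thus $w^0=\pi/\max_n\pi_n$. If $\pi_n$ is not maximal, then $w_n<1$ for small $\beta$, and so $\bar s_n=0$. ∎

The AIP is therefore the right guide for large budgets, and eigenvector centrality for very small ones. Equation (16) covers the whole range.

### E. Budgets and prices together

In this subsection the network is fixed, all budgets are finite and the prices $\lambda_i\ge0$ are arbitrary. Let $\underline x$ be the smallest initial opinion.

**Lemma 6.** Suppose that a firm, or a group of firms, spends $t\,\bar s(R)$ at every campaign, where $0<t\le1$. Let $\xi(k)$ be the vector of opinions in its favor. Whatever the others do,

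$$\frac1t\sum_{k=1}^K\mathbf 1^\top\xi(k+1)\ge KN+\bar\theta\sum_{k=1}^K\big[R-\mathbf 1^\top s(k)+\Delta(s(k))\big]-\bar\theta N\log\frac1{\underline x},$$

where $\Delta(s)=\sum_n\big(\sqrt{1+s_n}-\sqrt{1+\bar s_n}\big)^2$.

*Proof.* Let $\ell=\log(\xi/t)$ and $r=(1+s)/(1+\bar s)$. By concavity of the logarithm, the opinions after a campaign, divided by $t$, satisfy

$$\log\frac{\xi/t+\bar s}{1+s}\ge\frac\ell{1+\bar s}-\log r.$$

Apply concavity again in (2), and use $P^\top(\mathbf 1+\bar q)=\bar p$ and $\bar p/(1+\bar s)=\bar q$. This gives

$$(\mathbf 1+\bar q)^\top\ell(k+1)\ge\bar q^\top\ell(k)-\bar p^\top\log r(k).\tag{17}$$

If $\bar s_n>0$, then $\bar p_n=\bar\theta(1+\bar s_n)$. Otherwise, $\bar p_n\le\bar\theta$ and $r_n\ge1$. In both cases, $\bar p_n\log r_n\le\bar\theta(1+\bar s_n)\log r_n$. Since $\log r_n\le r_n-1-(\sqrt{r_n}-1)^2$,

$$\bar p^\top\log r\le\bar\theta\,\big[\mathbf 1^\top s-R-\Delta(s)\big].$$

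Now sum (17) over $k$, and use $\xi/t\ge1+\ell$, $\bar q\le\bar\theta$ and $\ell(1)-\ell(K+1)\ge\log\underline x$. ∎

In the *infinite game*, the utility of a firm is the expectation of the lower limit of its average net revenue per campaign. For $F>0$, define

$$V_i(F)=\max_{0\le e\le B_i}\Big\{\frac{Ne}{e+F}-\lambda_ie\Big\}.$$

This quantity does not involve the network.

**Theorem 5.** Let the network be fixed and the budgets finite.

(a) In the infinite game, the set of closed-loop NE utilities and the set of subgame perfect utilities are both equal to

$$\Big\{u\in\mathbb R^M:\ u_i\ge V_i(B-B_i)\text{ for all }i,\quad\sum_iu_i\le N\Big\}.\tag{18}$$

(b) Suppose that $e_1,\dots,e_M>0$ have sum $R$ and that each $e_i$ attains $V_i(R-e_i)$. Put $\eta_i=e_i/R$. Spending $\eta_i\bar s(R)$ at every campaign is a subgame perfect equilibrium of the infinite game. Moreover, the open-loop NE with $K$ campaigns satisfies

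$$\sum_{k=1}^K\|a_i(k)-\eta_i\bar s(R)\|_1^2\le\frac{16N(N+B)}{\min_j\eta_j}\log\frac1{\underline x}.$$

*Proof.* Fix $i$ and $F>0$. Let $e$ attain $V_i(F)$, and put $R=e+F$ and $c=\bar\theta N\log(1/\underline x)$. Optimality of $e$ means that

$$(\bar\theta F/R-\lambda_i)(e'-e)\le0\quad\text{for all }e'\in[0,B_i].\tag{19}$$

Lemma 6 has two consequences over $K$ campaigns.

- (G) If Firm $i$ spends $(e/R)\bar s(R)$ and its rivals spend at most $F$ per campaign, its net revenue is at least $KV_i(F)-c$. This is the lemma with $t=e/R$, and is trivial if $e=0$.
- (H) If the rivals jointly spend $(F/R)\bar s(R)$, the net revenue of Firm $i$ is at most $KV_i(F)+c$. Indeed, the lemma with $t=F/R$ bounds its gross revenue by $KNe/R+(\bar\theta F/R)\sum_k(\mathbf 1^\top a_i(k)-e)+c$, and (19) applies.

(a) By (G) with $F=B-B_i$, every NE utility lies in (18). Conversely, let $u$ belong to (18), and put $A_i=NB_i/B-\lambda_iB_i$. Then $u\ge A$ and $u\ge0$. Prolonging the segment from $A$ to $u$ until its coordinates add up to $N$, we can write $u=\tau A+(1-\tau)Nv$, with $\tau\in[0,1]$ and $v$ a probability vector. If $u=A$, take $\tau=1$.

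Divide time into blocks of lengths $m=1,2,\dots$. In the first $\lfloor\tau m\rfloor$ campaigns of block $m$, every firm spreads its whole budget uniformly. In the remaining ones, Firm $i$ spends $v_i\min_jB_j/(N\sqrt m)$ on each agent. Uniform spending of $\sigma$ per agent divides the sup-distance between the opinions and the spending shares by at least $1+\sigma$. From any opinions, block $m$ therefore pays Firm $i$ the amount $mu_i+O(\sqrt m)$. This schedule yields the utilities $u$.

We enforce it with finite punishments, as in [16]. If Firm $i$ alone departs from the schedule at a campaign $k$ outside a punishment phase, its rivals apply (H) with $F=B-B_i$ for $k^2$ campaigns. Deviations during that phase are ignored, and the schedule then resumes.

At the start of the phase, all opinions are at least $\underline x(1+B)^{-k}$, so the error $c$ is $O(k)$. At its end, the average net revenue of Firm $i$ is at most $V_i(B-B_i)+O(1/k)$. After any history, a firm that is punished infinitely often thus obtains at most $u_i$. A firm that is punished finitely often obtains $u_i$. The profile is subgame perfect.

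(b) The first claim follows from (G) and (H) with $F=R-e_i$, since they apply from any positive opinions.

For the second, let $\delta_i(k)=\sum_{j\ne i}(a_j(k)-\eta_j\bar s)$. If Firm $i$ switches to the plan $\eta_i\bar s$, total spending becomes $\bar s+\delta_i(k)$. The switch is not profitable. Bound its utility by Lemma 6 and sum over $i$. Since total revenue is $KN$, we obtain

$$\sum_{j,k}\big(\lambda_j-\bar\theta(1-\eta_j)\big)\big(\mathbf 1^\top a_j(k)-e_j\big)+\bar\theta\sum_{i,k}\eta_i\Delta(\bar s+\delta_i(k))\le\bar\theta N\log\frac1{\underline x}.$$

The first sum is nonnegative by (19). By Cauchy–Schwarz, $\|\delta_i\|_1^2\le4(N+B)\Delta(\bar s+\delta_i)$. Finally, $a_i-\eta_i\bar s=\frac1{M-1}\sum_j\delta_j-\delta_i$ has norm at most $2\max_j\|\delta_j\|_1$. The estimate follows. ∎

The Pareto-optimal utilities are those with $\sum_iu_i=N$. For them one can take $\tau=0$, so they are sustained with advertising that tends to zero.

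## IV. PERFORMANCE ANALYSIS

All examples are in the budget regime. The first two concern duopolies with equal budgets. There, by (G), the plan $\bar s(B)/2$ secures a long-run market share of $1/2$ against any rival.

### A. Far-sighted versus repeated one-campaign marketing

**Proposition 3.** Let $B_1=B_2=1$ and $N>17$. There is a fixed network on which Firm 1, if it plays its one-campaign NE action at every campaign, can be held to a long-run share of at most $17/N$.

*Proof.* Take a hub that listens to nobody, and 16 followers whose rows of $P$ put weight $1/2$ on themselves and $1/2$ on the hub. All other agents are isolated. The hub has AIP $9$, and every other agent has AIP at most $1$.

If both firms spend everything on the hub, the marginal one-campaign revenue of Firm $i$ there is $2-x_{i,\mathrm{hub}}>1$. Elsewhere it is at most $1$. This profile is therefore the one-campaign NE, whatever the opinions. If Firm 2 instead spreads its budget over the isolated agents, their opinions of Firm 1 tend to zero. ∎

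### B. Influence of the graph structure

One might hope to repair the AIP by changing its horizon. Let $\rho(t)=\exp(-\mathbf L^\top t)\mathbf 1$. Say that an allocation *respects the AIP* if it gives Agent $n$ at least as much as Agent $m$ whenever $\rho_n(t)>\rho_m(t)$ for all $t>0$. This includes every nondecreasing function of a positive mixture of AIPs over different horizons.

**Proposition 4.** For every integer $D\ge2$, there is a fixed network with $B_1=B_2=D$ on which Firm 1 can be held to a long-run share of at most $6/D$ if all its allocations respect the AIP.

*Proof.* Let $T=1$. A relay listens to a source with weight $1/D$, and $D^5$ followers listen to the relay with weight $\omega=D^{-3}$. There are also $D$ hubs, each with $D^3$ followers of its own who listen to it with weight $1/D$. There are no other links.

Since $\dot\rho_{\rm relay}\le D^2-\rho_{\rm relay}/D$, we have for all $t>0$

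$$\rho_{\rm relay}(t)\le e^{-t/D}+D^3(1-e^{-t/D})<1+D^3(1-e^{-t/D})=\rho_{\rm hub}(t).$$

Firm 1 therefore spends at most $1$ on the relay. Let Firm 2 spend $D$ there. The relay's opinion of Firm 1 is at most $2/D$ after each campaign, and at most $3/D$ until the next one. The mean opinion $X_k$ of its followers satisfies

$$X_{k+1}\le e^{-\omega}(X_k+D^{-4})+(1-e^{-\omega})\frac3D.$$

Hence $\limsup_kX_k\le3/D+D^{-4}/\omega=4/D$. The other agents number at most $2D^4$, a fraction at most $2/D$ of the population. ∎

### C. Influence of the initial opinions

With many firms and an unbalanced start, threats can keep the market divided.

**Proposition 5.** There is an instance with $M=N=20$ that has, for every $K$, a closed-loop NE in which $x_{i,i}(k)\ge0.95$ for all $i$ and $k\le K$, although $\eta_i=0.05$.

*Proof.* Let $P=I$, $B_i=0.1$ and $x_{i,i}(1)=0.95$, with all remaining initial opinions equal. Before campaign $K$, Firm $i$ spends everything on Agent $i$. At campaign $K$, the firms play the one-campaign NE. By symmetry and Proposition 1, each firm earns $1$ per campaign. A first deviation at campaign $K$ is not profitable.

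If Firm $i$ first deviates at a campaign $k<K$, it earns at most $1.1$ there. At campaign $k+1$, its rivals spend their entire $1.9$ on Agent $i$. Firm $i$ then earns at most $1.1/3+0.05+0.2<0.62$. At that point $\prod_n(1-x_{i,n})>0.38>0.95^{20}$.

From then on, the rivals spend $0.095$ on every agent. Let $\gamma$ be the geometric mean of the numbers $1-x_{i,n}$. The geometric mean is superadditive and at most the arithmetic mean, so one campaign takes $\gamma$ to at least $(\gamma+0.095)/1.1$. Thus $\gamma\ge0.95$ persists, and Firm $i$ earns at most $1$ per campaign. The deviation is not profitable. ∎

## V. CONCLUSION

When campaigns are repeated, an agent is worth its direct influence plus the future influence of its listeners, truncated at a common water level. In the budget and price regimes, this recursion gives the open-loop NE exactly from a balanced start. From any other start, the open-loop NE approaches it at a rate that does not depend on the network. For a duopoly in the budget regime, these statements describe every closed-loop NE. On a fixed network the recursion becomes a clearing equation. The network then determines who is targeted, but not the set of long-run equilibrium utilities.

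We have not treated caps on the spending per agent, or time-varying networks with budgets and prices acting together. With positive prices, we have also not classified the closed-loop equilibria of the finite-horizon game.
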